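# Block-Wishart Hessians of Gaussian Multi-Index Models: The Global Law by Induction on the Degree

Claude

*Autonomous unpublished manuscript*

**Keywords:** block-Wishart matrix; multi-index model; empirical Hessian; matrix Dyson equation; moment recursion.

**2020 Mathematics Subject Classification:** 60B20, 62R07.

## Abstract

We give a short, self-contained proof of the almost-sure spectral limit of $n^{-1}\sum_\ell A_\ell\otimes\xi_\ell\xi_\ell^\top$. Here the $\xi_\ell$ are Gaussian and the $A_\ell$ are bounded symmetric matrices, possibly indefinite and noncommuting. This is the global law for the complete Hessian of a Gaussian multi-index model. Two exact identities and one chi-square tail bound express each matrix moment in terms of the lower ones, so convergence follows by induction. Summing the recursion gives the matrix Dyson equation together with its solution. The proof needs no diagram expansion, no fluctuation bound for traces, no random resolvent and no fixed-point theorem.

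## 1 Introduction

The Hessian of a multi-index regression is a sample covariance matrix with matrix-valued weights. Let $W\in\mathbb R^{d\times p}$ and $\Theta\in\mathbb R^{d\times k}$ be the student and the teacher, with links $\sigma\in C^2(\mathbb R^p)$ and $g:\mathbb R^k\to\mathbb R$. Draw an iid sample $x_1,\dots,x_n\sim N(0,I_d)$, independent of $W$ and $\Theta$, and put $h_\ell=W^\top x_\ell$, $y_\ell=\Theta^\top x_\ell$. By the chain rule, the Hessian in $W$ of $\frac1{2n}\sum_\ell(\sigma(h_\ell)-g(y_\ell))^2$ is

$$H=\frac1n\sum_{\ell=1}^n A_\ell\otimes x_\ell x_\ell^\top,\qquad A_\ell=\nabla\sigma(h_\ell)\nabla\sigma(h_\ell)^\top+\big(\sigma(h_\ell)-g(y_\ell)\big)\nabla^2\sigma(h_\ell).\tag{1.1}$$

The main spectral theorem of Aiad [1, Theorem 4.5] identifies the limiting eigenvalue distribution of $H$ when the weights are bounded, $p,k$ are fixed, and $n$ is proportional to $d$. That theorem is the subject of this note.

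**Contributions.** We prove the theorem under its original hypotheses, along with the moment lemma behind it [1, Lemma 4.4]. First, a chi-square bound shows that a normalized trace can be read off from any one sample, once that sample is removed from the matrix. This is the only probabilistic estimate. Second, a deterministic induction gives the limits of all matrix moments. Third, their generating function solves the Dyson equation, and interlacing transfers the result to $H$.

Three other routes are known. The proof in [1] expands the moments by Wick's formula, isolates the noncrossing terms, and expands a product of four traces to obtain almost-sure convergence. A second route invokes asymptotic freeness, which contains the convergence to be proved; see Montanari and Saeed [6, Remark 1.1]. The third is the resolvent method, used by Asgari, Montanari and Saeed [2, Appendix A] and by Krzakala, Mergny and Piccolo [5]. The latter authors construct the solution of the Dyson equation by fixed-point and positivity arguments and prove that it has compact support. They then derive an approximate equation for the random resolvent and conclude by a normal-family argument. Even Yaskov's short proof for scalar unit weights [8] uses a martingale estimate and bounds on random denominators.

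These steps disappear here because the moment recursion is polynomial and triangular. No random matrix is inverted, and each moment is forced by the earlier ones. The induction runs on a single realization, so fluctuations need no separate treatment. Existence and compact support of the solution come from the moment limit itself.

The tools have precedents. A coupled recursion for traces and one-sample quadratic forms of matrix powers was used in multiuser detection by Cottatellucci and Müller [3]. A multi-antenna version, corresponding to positive weights of rank one, appears in [4]. Controlling quadratic forms simultaneously for all samples goes back at least to Silverstein and Bai [7]. Our contribution is to combine these devices, for arbitrary symmetric weights, into a short proof of the whole theorem.

## 2 Gaussian Quadratic Forms

We use the hypotheses of [1]. Limits are taken as $D\to\infty$, and $\|\cdot\|$ is the operator norm.

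**Assumption 2.1 (Bounded weights).** *The integer $p$ is fixed, and $n=n(D)$ satisfies $c_D:=D/n\to c\in(0,\infty)$. For each $D$, the vectors $\xi_1,\dots,\xi_n$ are iid $N(0,I_D)$ and independent of the family $A_1,\dots,A_n$ of real symmetric $p\times p$ matrices. There are a constant $K>0$ and a random symmetric matrix $A$ such that $\|A_\ell\|\le K$ for all $D,\ell$, and*

$$\frac1n\sum_{\ell=1}^nP(A_\ell)\longrightarrow\mathbb E P(A)\quad\text{almost surely}\tag{2.1}$$

*for every matrix-valued polynomial $P$ in the entries.*

The weights may depend on one another, and the arrays for different $D$ may be coupled arbitrarily. Since $\mathbb E\|A\|^{2j}\le\mathbb E\operatorname{Tr}A^{2j}\le pK^{2j}$ for all $j$, we also have $\|A\|\le K$ almost surely.

Put $V_\ell=I_p\otimes\xi_\ell\in\mathbb R^{pD\times p}$, so that $A_\ell\otimes\xi_\ell\xi_\ell^\top=V_\ell A_\ell V_\ell^\top$, and define

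$$B=\frac1n\sum_{\ell=1}^nV_\ell A_\ell V_\ell^\top,\qquad B_\ell=B-\frac1nV_\ell A_\ell V_\ell^\top.$$

Telescoping gives

$$B^m=B_\ell^m+\frac1n\sum_{i+j=m-1}B_\ell^i\,V_\ell A_\ell V_\ell^\top B^j,\tag{2.2}$$

where $i,j\ge0$ and the sum is empty for $m=0$. For a matrix $C=(C_{ab})_{a,b\le p}$ with $D\times D$ blocks, define the $p\times p$ matrices

$$\tau(C)=\Big(\frac1D\operatorname{Tr}C_{ab}\Big)_{a,b},\qquad \tau_\ell(C)=\frac1DV_\ell^\top CV_\ell=\Big(\frac1D\xi_\ell^\top C_{ab}\,\xi_\ell\Big)_{a,b}.$$

**Lemma 2.2 (One sample measures the trace).** *Let $L=(4+48c)K$. Under Assumption 2.1, almost surely, $\|B\|\le L$ for all large $D$, and*

$$\max_{\ell\le n}\|\tau_\ell(B_\ell^m)-\tau(B^m)\|\longrightarrow0\qquad\text{for every }m\ge0.\tag{2.3}$$

*Proof.* For a real $N\times N$ matrix $C$, a vector $\gamma\sim N(0,I_N)$ and $\varepsilon>0$, the standard chi-square bound reads

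$$\mathbb P\big(|\gamma^\top C\gamma-\operatorname{Tr}C|>\varepsilon N\|C\|\big)\le2e^{-N\min(\varepsilon,\varepsilon^2)/8}.\tag{2.4}$$

To see this, scale to $\|C\|=1$, symmetrize and diagonalize. The deviation becomes $\sum_i\lambda_i(\gamma_i^2-1)$ with $|\lambda_i|\le1$. For $|u|\le1/4$ we have $\log\mathbb Ee^{u(\gamma_1^2-1)}=-u-\frac12\log(1-2u)\le2u^2$. The exponential Markov inequality with parameter $\pm\min(\varepsilon,1)/4$ gives (2.4).

Let $Y=n^{-1}\sum_\ell\xi_\ell\xi_\ell^\top$. The unit sphere has a $1/4$-net of at most $9^D$ points $v$, and $\|Y\|\le2\max_vv^\top Yv$ over this net. Each $n\,v^\top Yv$ is $\chi^2_n$, so (2.4) with $C=I_n$ and $\varepsilon=1+24c$ gives

$$\mathbb P(\|Y\|>4+48c)\le2\cdot9^De^{-3cn}.$$

This is summable because $cn/D\to1$. The matrices $B$ and $B_\ell$ lie between $\pm KI_p\otimes Y$. By Borel–Cantelli, almost surely they all have norm at most $L$ for large $D$.

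Since $B_\ell$ is independent of $\xi_\ell$, we may apply (2.4) conditionally to each block of $B_\ell^m$, with $\varepsilon=D^{-1/4}$. The failure probabilities over all blocks and all $\ell$ total at most $2p^2ne^{-\sqrt D/8}$, which is again summable. Hence, almost surely, for large $D$ every entry of every $\tau_\ell(B_\ell^m)-\tau(B_\ell^m)$ has modulus at most $L^mD^{-1/4}$.

Finally, each block of $B^m-B_\ell^m$ has norm at most $2L^m$ and, by (2.2), rank at most $mp$. Its normalized trace therefore has modulus at most $2mpL^m/D$. This proves (2.3). $\square$

## 3 Moment Closure

The maps $\tau$ and $\tau_\ell$ are linked by two identities that hold for every realization.

**Proposition 3.1 (Exact finite-sample identities).** *For every $m\ge0$,*

$$\tau_\ell(B^m)=\tau_\ell(B_\ell^m)+c_D\sum_{i+j=m-1}\tau_\ell(B_\ell^i)\,A_\ell\,\tau_\ell(B^j),\tag{3.1}$$

$$\tau(B^{m+1})=\frac1n\sum_{\ell=1}^nA_\ell\,\tau_\ell(B^m).\tag{3.2}$$

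*Proof.* Applying $\tau_\ell$ to (2.2) gives (3.1). Since $\operatorname{Tr}(\xi_\ell\xi_\ell^\top C_{ab})=\xi_\ell^\top C_{ab}\xi_\ell$, we have $\tau\big((A_\ell\otimes\xi_\ell\xi_\ell^\top)C\big)=A_\ell\tau_\ell(C)$. Take $C=B^m$ and average over $\ell$ to get (3.2). $\square$

Accordingly, define deterministic matrices $M_m$ and matrix-valued polynomials $P_m$ by $M_0=I_p$ and

$$P_m(A)=M_m+c\sum_{i+j=m-1}M_i\,A\,P_j(A),\qquad M_{m+1}=\mathbb E[A\,P_m(A)].\tag{3.3}$$

**Lemma 3.2 (Convergence of the matrix moments).** *Under Assumption 2.1, almost surely, for every $m\ge0$,*

$$(\mathrm a_m)\quad\tau(B^m)\to M_m,\qquad\qquad(\mathrm b_m)\quad\max_{\ell\le n}\|\tau_\ell(B^m)-P_m(A_\ell)\|\to0.$$

*Proof.* Fix a realization on which (2.3) holds and on which (2.1) holds for the countably many monomials, hence for all polynomials. Statement $(\mathrm a_0)$ is trivial. Assume $(\mathrm a_i)$ for $i\le m$ and $(\mathrm b_j)$ for $j<m$.

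By (2.3), $\tau_\ell(B_\ell^i)\to M_i$ uniformly in $\ell$ for each $i\le m$. All factors on the right of (3.1) are bounded, so that side equals $P_m(A_\ell)+o(1)$ uniformly in $\ell$. This is $(\mathrm b_m)$. Now (3.2) and (2.1) give

$$\tau(B^{m+1})=\frac1n\sum_{\ell=1}^n A_\ell P_m(A_\ell)+o(1)\longrightarrow M_{m+1},$$

which is $(\mathrm a_{m+1})$. $\square$

**Remark 3.3 (Expanded form).** Each $M_m$ is symmetric, as a limit of symmetric matrices. Eliminating the $P_j$ from (3.3) and transposing gives

$$M_{m+1}=\sum_{r=0}^{m}c^r\sum_{j_0+\dots+j_r=m-r}M_{j_0}\,\mathbb E[AM_{j_1}A\cdots M_{j_r}A].$$

This is the recursion of [1, Lemma 4.4]. We will not need it.

## 4 Global Law and Empirical Hessian

Call a holomorphic map $S:\mathbb C_+\to\mathbb C^{p\times p}$ *Herglotz* if $\Im S=(S-S^*)/2i$ is positive semidefinite.

**Theorem 4.1 (Global law).** *Under Assumption 2.1, the empirical spectral distribution of $B$ converges weakly, almost surely, to a deterministic probability measure $\mu$ with compact support. The equation*

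$$-S(z)^{-1}=zI_p-\mathbb E\big[A(I_p+cS(z)A)^{-1}\big],\qquad z\in\mathbb C_+,\tag{4.1}$$

*has exactly one Herglotz solution with $zS(z)\to-I_p$ at infinity, and*

$$\int\frac{\mu(\mathrm d\lambda)}{\lambda-z}=\frac1p\operatorname{Tr}S(z).$$

*Proof. Convergence.* The matrix $\tau(C)$ is an average of $D$ principal submatrices of $C$, so $\tau$ preserves positivity. Thus $\Sigma_D(J)=\tau(\mathbf 1_J(B))$, for Borel $J\subset\mathbb R$, is a measure with real positive semidefinite values and total mass $I_p$. The empirical spectral distribution of $B$ is $p^{-1}\operatorname{Tr}\Sigma_D$.

By Lemmas 2.2 and 3.2, almost surely $\Sigma_D$ is eventually supported in $[-L,L]$ and its moments tend to the $M_m$. Positive measures on a compact interval converge weakly when their moments converge, by Weierstrass approximation. Apply this to $v^\top\Sigma_Dv$ for $v\in\mathbb R^p$ and polarize. We get $\Sigma_D\to\Sigma$, where $\Sigma$ is a positive matrix measure on $[-L,L]$. It is determined by its moments $M_m$, hence deterministic. Set

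$$\mu=\frac1p\operatorname{Tr}\Sigma,\qquad S(z)=\int\frac{\Sigma(\mathrm d\lambda)}{\lambda-z}.$$

Then $zS(z)\to-I_p$, and $\Im S(z)\succeq\Im z\,(L+|z|)^{-2}I_p\succ0$ on $\mathbb C_+$.

*The equation.* Since $\|M_m\|\le L^m$, the functions

$$M(w)=\sum_{m\ge0}M_mw^m,\qquad P(w,A)=(I_p-cwM(w)A)^{-1}M(w)$$

are holomorphic and bounded on a small disc about $0$, uniformly in $\|A\|\le K$. Because $P=M+cwMAP$, the first half of (3.3) shows that the Taylor coefficients of $P$ are the $P_m(A)$. The second half then says $M(w)=I_p+w\,\mathbb E[AP(w,A)]$. For large $|z|$ we have $S(z)=-z^{-1}M(z^{-1})$, so this identity becomes

$$I_p+zS(z)=F(S(z)),\qquad F(X):=\mathbb E\big[A(I_p+cXA)^{-1}\big]X.\tag{4.2}$$

The inverse in (4.2) exists for every $z\in\mathbb C_+$ and every real symmetric $A$. Indeed, suppose $v=-cS(z)Av$ and put $u=Av$. Then $-c\,u^*S(z)u=v^*Av$ is real. Since $\Im S(z)\succ0$, this forces $u=0$ and hence $v=0$. By continuity, the inverse is bounded for $\|A\|\le K$ and $z$ in any compact subset of $\mathbb C_+$. Both sides of (4.2) are therefore holomorphic on $\mathbb C_+$, and they agree there by the identity theorem. Rearranging gives (4.1).

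*Uniqueness.* The map $F$ is smooth near $0$, so it has a Lipschitz constant $\kappa$ on a small ball. A second normalized solution $\widetilde S$ also satisfies (4.2). For large $t$, both $S(it)$ and $\widetilde S(it)$ lie in that ball, and

$$t\,\|S(it)-\widetilde S(it)\|\le\kappa\,\|S(it)-\widetilde S(it)\|.$$

So $S(it)=\widetilde S(it)$ for all large $t$, and $S=\widetilde S$ by the identity theorem. $\square$

**Corollary 4.2 (Complete Hessian).** *Let $p,k$ be fixed and $d/n\to c\in(0,\infty)$. Suppose the weights in (1.1) satisfy $\|A_\ell\|\le K$ and (2.1). Then the empirical spectral distribution of $H$ converges almost surely to $\mu$.*

*Proof.* Put $q=p+k$ and $D=d-q$. Choose $O\in\mathbb R^{d\times D}$ with orthonormal columns orthogonal to those of $W$ and $\Theta$. The vectors $\xi_\ell=O^\top x_\ell$ are iid standard Gaussian and independent of all the $(h_\ell,y_\ell)$. Hence Theorem 4.1 applies to

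$$B=(I_p\otimes O)^\top H(I_p\otimes O).$$

This is a compression of $H$ to a subspace of codimension $pq$. By Cauchy interlacing, the numbers of eigenvalues at most $t$ satisfy $N_B(t)\le N_H(t)\le N_B(t)+pq$. The two empirical distribution functions therefore differ by at most $q/d$. $\square$

## 5 Scope

Theorem 4.1 and Corollary 4.2 contain all of [1, Theorem 4.5], including triangular arrays of dependent, indefinite weights. The corollary does not need the Gram matrix of $[W,\Theta]$ to be nonsingular. The law of the $\xi_\ell$ enters Theorem 4.1 only through Lemma 2.2, so the theorem holds for any vectors satisfying that lemma's two conclusions.

The population closure [1, Theorem 2.2] is a separate result with a proof of a few lines by Gaussian regression. A reflection can replace the regression. Put $Z=[W,\Theta]$ and $G=Z^\top Z$, and let $\Pi=ZG^\dagger Z^\top$ be the orthogonal projection onto the range of $Z$. Differentiating under the expectation as in [1], the population gradient is $\nabla R=\mathbb E[x\Psi(Z^\top x)^\top]$, where $\Psi(h,y)=(\sigma(h)-g(y))\nabla\sigma(h)$. The reflection $2\Pi-I_d$ preserves both $Z^\top x$ and the law of $x$. Hence

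$$\nabla R=\Pi\nabla R=ZG^\dagger\,\mathbb E[U\Psi(U)^\top],\qquad U=Z^\top x\sim N(0,G),$$

which is the closure formula. The risk depends only on the law of $U$, and the closed equations for $W^\top W$ and $W^\top\Theta$ follow by the product rule.

Our induction treats one fixed degree at a time, so it does not locate spectral edges or outliers. For those questions see [5, 6]. Uniqueness in (4.1) at a single value of $z$, which the theorem does not require, is proved in [6].
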